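# A Sharp Lower Bound on the Average Bayes' Error for Detecting Tucker Tensors of Order at Least Three Whose Factors Have I.I.D. Columns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the detection of a Tucker tensor of fixed order $Q\ge3$ with a Gaussian core, in white Gaussian noise, at a fixed Signal to Noise Ratio (SNR). The factor matrices are random, tall and known to the detector, and all their dimensions are proportional to $n$. For Gaussian factors, Pham, Boyer and Nielsen showed that the Chernoff Upper Bound (CUB) decays as $\exp(-\Theta(n^Q))$ for almost every draw. We prove that this cannot be extended to the error probability averaged over the factors, and we find the best possible decay. If the factors are independent and each has i.i.d. columns of mean square norm at most one, the average Bayes' error is at least $\exp(-(\Gamma+o(1))n^2\log n)$, whatever the laws of the columns. Gaussian factors with one constant row attain this bound. The constant $\Gamma$ is the value of a convex program, which we solve for cubic tensors. For ordinary Gaussian factors, we find the logarithm of the average error up to $o(n^2)$. The averaged Bhattacharyya Upper Bound (BUB) is tight to this order at every fixed SNR. In contrast, for the Gaussian canonical polyadic model with rank proportional to the number of entries, averaging leaves the error exponent unchanged.

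**Keywords:** Bayesian detection; average error probability; Chernoff/Bhattacharyya upper bound; Tucker decomposition; large deviations; large random matrix

## 1. Introduction

### 1.1. State-of-the-Art and Problem Statement

Pham, Boyer and Nielsen [1] studied the detection of a random tensor following a Canonical Polyadic Decomposition (CPD) or a Tucker Decomposition (TKD). For Gaussian factors, they proved that the Chernoff divergence, divided by the number $N$ of entries, has an almost sure limit. They concluded that the BUB is the best Chernoff bound at low SNR, but not at high SNR. Orthonormal factors are treated in [2], and a single random precoder in [3]. The spectral fluctuations of the second-order CPD are studied in [4].

An almost sure exponent describes a typical draw of the factors. When the factors are redrawn at each use, as in a fading channel, the observed frequency of errors is instead the average $\bar P_e$ of the Bayes' error over all draws. The distinction between typical and average exponents is classical in random coding [5], and was recently examined for a testing problem in [6]. For a single channel matrix, the averages are governed by rare eigenvalue configurations. These were analyzed at high SNR by Zheng and Tse [7] and in large dimension in [8,9]. To our knowledge, $\bar P_e$ has not been determined for the TKD, even with Gaussian factors.

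We ask whether the exponents of [1] hold for $\bar P_e$ and, if not, how much can be recovered by changing the law of the factors. We fix the SNR and the order $Q\ge3$, and take all mode sizes and multilinear ranks proportional to $n$.

- For the Gaussian CPD with rank proportional to $N$, the exponent of [1] remains valid.
- For the Gaussian TKD, $-\log\bar P_e$ has order $n^2\log n$ instead of $n^Q$. The best parameter in the averaged CUB tends to $1/2$ at every SNR.
- No independent factors with i.i.d. columns of bounded power can beat the order $n^2\log n$ for the TKD. We find the optimal constant over this whole class and an ensemble attaining it. For cubic tensors, the optimal constant is at most $Q$ times the Gaussian one.

The third statement is the main result. The eigenvalue densities used in [7–9] are not available for arbitrary column laws. We replace them by a comparison between the Laplace transform of an arbitrary scatter matrix and that of a Wishart matrix (Lemma 2).

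Two ideas are borrowed. The description of rare matrices by the decay exponents of their eigenvalues comes from [7]. The use of a Gaussian tilt to reduce the covariance of an arbitrary measure is in the spirit of [10].

### 1.2. Paper Organisation

Section 2 presents the models and two random matrix estimates. Section 3 collects the bounds on the Bayes' error. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Tensor Models and Random Matrix Theory (RMT)

### 2.1. Multilinear Models

The vectorized signal is $\Phi\mathbf s\in\mathbb R^N$, where $N=N_1\cdots N_Q$. For the CPD, $\Phi=\Phi^{(Q)}\odot\cdots\odot\Phi^{(1)}$ is the Khatri–Rao product of factors of size $N_q\times R$. For the TKD, $\Phi=\Phi^{(Q)}\otimes\cdots\otimes\Phi^{(1)}$ is the Kronecker product of factors of size $N_q\times M_q$.

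Throughout, $Q\ge3$ is fixed and $n\to\infty$, with

$$
N_q/n\to\alpha_q,\qquad M_q/n\to\beta_q,\qquad 0<\beta_q<\alpha_q<\infty. \tag{1}
$$

We set $M=M_1\cdots M_Q$, $d_q=N_qM_q$ and $d=\min_qd_q$. All statements are for large $n$. The letter $C$ denotes positive constants that depend neither on $n$ nor on the laws of the factors.

**Definition 1.** *A factor is* Gaussian *if its entries are i.i.d. $\mathcal N(0,1/N_q)$. A* column ensemble *consists of $Q$ independent factors, each having i.i.d. columns $\phi$ with $\mathbb E\|\phi\|^2\le1$. The column law may depend on $q$ and $n$. The* pilot ensemble *is the column ensemble*

$$
\Phi^{(q)}=\frac1{\sqrt2}\begin{bmatrix}1\ \cdots\ 1\\ G_q\end{bmatrix},
$$

*where $G_q$ has size $(N_q-1)\times M_q$ and i.i.d. $\mathcal N(0,1/(N_q-1))$ entries.*

### 2.2. Small Eigenvalues of a Random Factor

Let $G$ be an $N_q\times M_q$ Gaussian factor. The eigenvalues $\lambda_1>\dots>\lambda_{M_q}$ of $G^TG$ have density [11, Corollary 3.2.19]

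$$
Z\prod_i\lambda_i^{(N_q-M_q-1)/2}e^{-N_q\lambda_i/2}\prod_{i<l}(\lambda_i-\lambda_l),
\qquad
Z=\frac{\pi^{M_q^2/2}(N_q/2)^{d_q/2}}{\Gamma_{M_q}(M_q/2)\,\Gamma_{M_q}(N_q/2)}. \tag{2}
$$

Here $\Gamma_{M_q}(\cdot)$ is the multivariate gamma function. By Stirling's formula, the numerator and denominator of $Z$ both have logarithm $\frac{d_q}2\log n+O(n^2)$. Hence $Z\le e^{Cn^2}$.

Put $w_{q,i}=(N_q+M_q+1-2i)/2$, so that $\sum_iw_{q,i}=d_q/2$. The first lemma is a large-dimensional form of an estimate in [7].

**Lemma 1.** *If $1\ge\varepsilon_1\ge\dots\ge\varepsilon_{M_q}>0$, then*

$$
\Pr(\lambda_i\le9\varepsilon_i\ \ \forall i)\ge\frac12\prod_i\varepsilon_i^{w_{q,i}},
\qquad
\Pr(\min\{\lambda_i,1\}\le\varepsilon_i\ \ \forall i)\le e^{Cn^2}\prod_i\varepsilon_i^{w_{q,i}}.
$$

**Proof.** See Appendix A. □

The second lemma requires no density, symmetry or isotropy of the columns.

**Lemma 2.** *Let $\phi_1,\dots,\phi_{M_q}\in\mathbb R^{N_q}$ be i.i.d. with $\mathbb E\|\phi_1\|^2\le1$. Let $\bar\phi$ be their sample mean and $W=\sum_j(\phi_j-\bar\phi)(\phi_j-\bar\phi)^T$. For $0<\tau\le1$, define*

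$$
\mathcal G=\Big\{\max_j\|\phi_j\|^2\le2,\quad \operatorname{Tr}W^2\le16M_q\tau^2\Big\}.
$$

*Then, for every positive semidefinite matrix $A$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{-\operatorname{Tr}(AW)/2}\big]
\ge2^{-2M_q-1}\Big(\frac{\tau}{3e}\Big)^{d_q/2}\,\mathbb E\,e^{-\tau\operatorname{Tr}(AGG^T)/2}. \tag{3}
$$

**Proof.** See Appendix B. □

## 3. Classification and Bounds on the Bayes' Error

### 3.1. Formulation of the Test

Fix $\rho=\mathrm{SNR}>0$ and normalize the noise variance to one. The detector knows $\Phi$ and must choose between the equiprobable hypotheses

$$
p_0=\mathcal N(0,I_N),\qquad p_1=\mathcal N(0,I_N+\rho\Phi\Phi^T).
$$

The minimal error probability and its average over the factors are

$$
P_e(\Phi)=\frac12\int\min\{p_0,p_1\},\qquad \bar P_e=\mathbb E\,P_e(\Phi).
$$

### 3.2. The CUB and Two Converses

Let $x$ range over the eigenvalues of $\rho\Phi\Phi^T$, and put $S=\sum_xx^2$. For $0<s<1$, the $s$-divergence is

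$$
\tilde\mu_N(s)=-\log\int p_0^{1-s}p_1^s=\sum_xf_s(x),
\qquad
f_s(x)=\frac12\log\frac{1+(1-s)x}{(1+x)^{1-s}}.
$$

We have $f_s'(x)=s(1-s)x/[2(1+x)(1+(1-s)x)]$. Thus $f_s$ is increasing and

$$
\frac{s(1-s)x^2}{4(1+x)^2}\le f_s(x)\le\frac{s(1-s)x^2}4. \tag{4}
$$

Since $(1-s)(1+x)\le1+(1-s)x\le1+x$, we also have

$$
\frac s2\log(1+x)+\frac12\log(1-s)\le f_s(x)\le\frac s2\log(1+x). \tag{5}
$$

The CUB is $P_e(\Phi)\le\frac12e^{-\tilde\mu_N(s)}$, and the BUB is the case $s=1/2$. The following converses use classical arguments from [12] and [13], respectively.

**Lemma 3.** *For every $\Phi$,*

$$
P_e(\Phi)\ge\tfrac14\exp\big(-2\tilde\mu_N(1/2)\big), \tag{6}
$$

$$
P_e(\Phi)\ge\tfrac12\exp\Big(-\max_s\tilde\mu_N(s)-\sqrt{S/2}\Big). \tag{7}
$$

**Proof.** The Cauchy–Schwarz inequality gives $(\int\sqrt{p_0p_1})^2\le2\int\min\{p_0,p_1\}$, which is (6).

For (7), assume $\Phi\ne0$. Let $s\in(0,1)$ maximize $\tilde\mu_N$, and put $\Lambda=\log(p_1/p_0)$. Under the density proportional to $p_0^{1-s}p_1^s$, the mean of $\Lambda$ is $-\tilde\mu_N'(s)=0$. Its variance is

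$$
-\tilde\mu_N''(s)=\frac12\sum_x\frac{x^2}{(1+(1-s)x)^2}\le \frac S2 .
$$

Now integrate $\min\{p_0,p_1\}\ge p_0^{1-s}p_1^se^{-|\Lambda|}$ and apply Jensen's inequality. □

## 4. Average Error Probability for the Tensor Models

### 4.1. The CPD Case

Let the factors be independent and Gaussian, and let $R/N$ have a finite positive limit. By [1, Result 1], for each $s$, the ratio $\tilde\mu_N(s)/N$ converges almost surely to $\tilde\mu(s)=\int f_s(\rho\lambda)\,d\nu(\lambda)$. Here $\nu$ is the Marchenko–Pastur limit of the spectrum of $\Phi\Phi^T$.

**Result 1.** *For this CPD model, $-N^{-1}\log\bar P_e\to\max_s\tilde\mu(s)$.*

**Proof.** See Appendix C. □

### 4.2. The TKD Case with Gaussian Factors

Let $\lambda^{(q)}_1\ge\dots\ge\lambda^{(q)}_{M_q}$ be the eigenvalues of $\Phi^{(q)T}\Phi^{(q)}$. The sums of Section 3.2 now run over

$$
x_{\mathbf i}=\rho\,\lambda^{(1)}_{i_1}\cdots\lambda^{(Q)}_{i_Q},\qquad 1\le i_q\le M_q.
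$$

For independent Gaussian factors, $\tilde\mu_N(s)/N$ again has a positive almost sure limit [1, Result 5]. To describe the average, define

$$
u_q=\frac{M_q\sum_i(\lambda_i^{(q)})^2}{(\sum_i\lambda_i^{(q)})^2},
\qquad
K_n=1-2Q-\sum_q\Big[\frac{2(d_q-d)}d\log\Big(1-\frac d{d_q}\Big)+\frac4d\log\mathbb E\,u_q^{-d/4}\Big],
$$

with $0\log0=0$. The number $K_n$ depends neither on $\rho$ nor on $s$.

**Result 2.** *Consider the TKD with independent Gaussian factors in regime (1). The sequence $K_n$ is bounded and, for every fixed $\rho>0$ and $s\in(0,1)$,*

$$
-\log\mathbb E\,e^{-\tilde\mu_N(s)}=\frac d4\Big[\log\frac{s(1-s)\rho^2M}d+K_n+o(1)\Big], \tag{8}
$$

$$
-\log\bar P_e=\frac d4\Big[\log\frac{\rho^2M}{4d}+K_n+o(1)\Big]. \tag{9}
$$

*In particular,*

$$
-\frac{\log\bar P_e}{n^2\log n}\longrightarrow\Gamma_{\mathrm G}:=\frac{Q-2}4\min_q\alpha_q\beta_q .
$$

**Proof.** See Appendix D. □

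**Remark 1.** The averaged BUB is exact up to a factor $e^{o(n^2)}$. Any other fixed $s$ loses a further factor $(4s(1-s))^{-d/4}$. The left side of (8) is concave in $s$ by Hölder's inequality, so its maximizer tends to $1/2$. The advantage of $s>1/2$ at large SNR, found in [1] for typical factors, therefore disappears on average.

### 4.3. The TKD Case with Arbitrary Column Laws

A Gaussian factor can be small as a whole, and one might hope to restore a positive exponent by normalizing its columns. The next result rules out this and every other choice of column law.

A *profile* is a family $a=(a_1,\dots,a_Q)$ of nondecreasing functions $a_q:[0,\beta_q]\to[0,\infty)$. It is *admissible* if

$$
a_p(0)+a_q(0)+a_r(0)\ge Q-\tfrac52\qquad\text{for all distinct }p,q,r. \tag{10}
$$

Define

$$
I(a)=\frac12\sum_q\int_0^{\beta_q}(\alpha_q+\beta_q-2x)\,a_q(x)\,dx,
$$

$$
J(a)=\frac12\sum_{p<q}\int_0^{\beta_p}\!\!\int_0^{\beta_q}\big(Q-2-a_p(x)-a_q(y)\big)_+\,dy\,dx,
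$$

$$
\Gamma=\inf\{I(a)+J(a):\ a\text{ admissible}\}. \tag{11}
$$

**Result 3.** *Consider the TKD in regime (1), with $Q\ge3$ and $\rho>0$ fixed. Uniformly over all column ensembles,*

$$
\bar P_e\ge\exp\big(-(\Gamma+o(1))\,n^2\log n\big). \tag{12}
$$

*For the pilot ensemble, $\bar P_e=\exp(-(\Gamma+o(1))\,n^2\log n)$.*

**Proof.** See Appendices E and F. □

A profile describes factors with one eigenvalue of order $n$ and the others of order $n^{-a_q(i/n)}$. The term $I$ is the cost of drawing such factors. Products $x_{\mathbf i}$ that use the large eigenvalue in all but two modes contribute $J$. Condition (10) makes the remaining products negligible.

**Remark 2.** Bound (12) covers, for example, random sign matrices, normalized Gaussian columns, and columns drawn with replacement from any dictionary of unit vectors. It also holds for detectors that do not know the factors. Multiplying the pilot columns by independent random signs gives a centered optimal ensemble.

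The assumption that the columns are i.i.d. cannot be dropped. Indeed, orthonormal factors give $\tilde\mu_N(s)=Mf_s(\rho)$, which has order $n^Q$.

The constant profile $a_q\equiv(Q-2)/2$ is admissible and has $J=0$. With Results 2 and 3, this gives

$$
\frac{Q-2}4\min_q\alpha_q\beta_q\ \le\ \Gamma\ \le\ \frac{Q-2}4\sum_q\alpha_q\beta_q .
$$

### 4.4. Analytical Expression for Cubic Tensors

**Result 4.** *If $\alpha_q=1$ and $\beta_q=c\in(0,1)$ for all $q$, then*

$$
\Gamma=\begin{cases}
\dfrac{Qc}{12}\big(2Q-5+(Q-1)^2c\big), & c\le\dfrac1Q,\\[2ex]
\dfrac{Q(Q-2)c}4-\dfrac{Q(Q-1)}{48}\big(1-(Q-2)c\big)^2, & \dfrac1Q\le c\le\dfrac1{Q-2},\\[2ex]
\dfrac{Q(Q-2)c}4, & c\ge\dfrac1{Q-2}.
\end{cases}
$$

*In particular, $\Gamma\le Q\,\Gamma_{\mathrm G}$, with equality if and only if $(Q-2)c\ge1$.*

**Proof.** The program (11) is convex and invariant under permutations of the modes. We may therefore take all the $a_q$ equal. By (10), we can write

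$$
a_q=\frac{2Q-5}6+\frac{Q-1}3\,b,\qquad b\ge0.
$$

The integrand of $J$ becomes $\frac{Q-1}3(1-b(x)-b(y))_+$. Replacing $b$ by $\min\{b,1\}$ does not increase $I+J$, so assume $b\le1$.

Let $r(t)$ be the length of the interval $\{b\le t\}$. Then

$$
\int_0^c(1+c-2x)\,b(x)\,dx=\int_0^1(1-r(t))(c-r(t))\,dt,
$$

$$
\int_0^c\!\!\int_0^c(1-b(x)-b(y))_+\,dx\,dy=\int_0^1r(t)\,r(1-t)\,dt.
$$

Consequently,

$$
I+J=\frac{Qc(2Q-5)}{12}+\frac{Q(Q-1)}{12}\int_0^1H\big(r(t),r(1-t)\big)\,dt,
$$

where $H(r,r')=2c-(1+c)(r+r')+(r+r')^2+(Q-3)rr'$.

We minimize $H$ over $[0,c]^2$. If $r+r'\le c$, then $H(r,r')\ge c=H(0,c)$. Otherwise $rr'\ge c(r+r'-c)$, so $H(r,r')\ge H(r+r'-c,c)$. Thus

$$
\min H=\min_{0\le r\le c}\big[c-(1-(Q-2)c)\,r+r^2\big].
$$

The minimizer $r_\star$ is the point of $[0,c]$ nearest to $(1-(Q-2)c)/2$. The integrand equals $\min H$ almost everywhere when $b=0$ on $[0,r_\star]$ and $b=1/2$ on $(r_\star,c]$. Substituting $r_\star$ gives the three cases. □

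## 5. Numerical Illustrations

For cubic tensors of order three, Result 4 gives $\Gamma/\Gamma_{\mathrm G}=1.4$ at $c=0.1$ and $2.75$ at $c=0.5$. For order four, the corresponding values are $2.6$ and $4$.

The gap between typical and average errors is already large for the Gaussian example of [1], where $N_1=N_2=N_3=200$ and $(M_1,M_2,M_3)=(100,120,140)$. We have

$$
\mathbb ES=\rho^2\prod_qM_q\Big(1+\frac{M_q+1}{N_q}\Big).
$$

Multiply the variance of the first factor by $\tau=2\sqrt{d_1/\mathbb ES}$. The new law has relative entropy $\frac{d_1}2(\tau-1-\log\tau)$, and under it $S$ has mean $4d_1$. Equations (4) and (7), with Jensen's inequality, give the finite-size bound

$$
-\log(2\bar P_e)\le\frac{d_1}2(\tau-1-\log\tau)+\frac{d_1}4+\sqrt{2d_1}. \tag{13}
$$

For comparison, let $\tilde\mu$ be the limit in [1, Result 5]. It is $M/N$ times the mean of $f_s(\rho\lambda_1\lambda_2\lambda_3)$ for independent Marchenko–Pastur variables with ratios $M_q/N_q$. Here the mean of $\log(\lambda_1\lambda_2\lambda_3)$ is $-1.180$. Since $y\mapsto f_{1/2}(e^y)$ is convex, $N\tilde\mu(1/2)\ge Mf_{1/2}(0.307\rho)$.

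| SNR | Typical exponent $N\tilde\mu(1/2)$ is at least | $-\log(2\bar P_e)$ is at most |
|---|---|---|
| 10 dB | $1.9\times10^5$ | $4.1\times10^4$ |
| 20 dB | $8.9\times10^5$ | $6.4\times10^4$ |
| 30 dB | $1.8\times10^6$ | $8.7\times10^4$ |

These figures are evaluations of the two bounds. The draws responsible for the gap are too rare to appear in a direct simulation.

## 6. Conclusions

At fixed SNR and order $Q\ge3$, with proportional dimensions, the CPD exponent of [1] extends to the average Bayes' error and the TKD exponent does not. Among all column ensembles for the TKD, the best decay is $\exp(-(\Gamma+o(1))n^2\log n)$, and one constant row per Gaussian factor achieves it.

We have not treated the case $Q=2$, where the cost of deforming a factor and the typical divergence both have order $n^2$. We have also not determined whether isotropic columns can attain $\Gamma$.

## Appendix A. Proof of Lemma 1

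For the lower bound, substitute $\lambda_i=\varepsilon_iy_i$ in (2), with $9\ge y_1>\dots>y_{M_q}>0$. For $i<l$ we have $\lambda_i-\lambda_l\ge\varepsilon_i(y_i-y_l)$. Also $e^{-N_q\lambda_i/2}\ge e^{-N_qy_i/2}$. Collecting the powers of $\varepsilon_i$, including the Jacobian, gives

$$
\Pr(\lambda_i\le9\varepsilon_i\ \ \forall i)\ge\Pr(\lambda_1\le9)\prod_i\varepsilon_i^{w_{q,i}}.
$$

Finally, $\Pr(\lambda_1>9)\le e^{-N_q/2}\le1/2$ by [14, Theorem II.13].

For the upper bound, (2) is at most $Z\prod_i\lambda_i^{w_{q,i}-1}e^{-N_q\lambda_i/2}$, and $1\le w_{q,i}\le N_q$. Integrate each variable separately, writing $w=w_{q,i}$. If $\varepsilon_i<1$, the integral over $(0,\varepsilon_i)$ is at most $\varepsilon_i^w$. If $\varepsilon_i=1$, the integral over $(0,\infty)$ is at most $(2w/N_q)^w\le2^{N_q}$. □

## Appendix B. Proof of Lemma 2

The event $\|\phi_1\|^2\le2$ has probability at least $1/2$. Let $\nu$ be the law of $\phi_1$ conditioned on this event. Put

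$$
B=A+\frac{N_q}\tau I,\qquad z(y)=\int e^{-(x-y)^TB(x-y)/2}\,\nu(dx).
$$

The function $z$ is smooth and positive, and it vanishes at infinity. Let $y_\star$ be a maximizer.

*The value of the maximum.* The function $(2\pi)^{-N_q/2}(\det B)^{1/2}z$ is the density of $Y=X+B^{-1/2}g$, where $X\sim\nu$ and $g$ is an independent standard Gaussian vector. Since $\mathbb E\|Y\|^2\le2+\tau\le3$, the differential entropy satisfies $h(Y)\le\frac{N_q}2\log(6\pi e/N_q)$. The maximum of the density is at least $e^{-h(Y)}$. Hence

$$
z(y_\star)\ge\Big(\frac\tau{3e}\Big)^{N_q/2}\det\Big(I+\frac{\tau A}{N_q}\Big)^{-1/2}. \tag{A1}
$$

*The tilted law.* Define the probability measure

$$
\nu'(dx)=z(y_\star)^{-1}e^{-(x-y_\star)^TB(x-y_\star)/2}\,\nu(dx),
$$

and let $\Sigma=\int(x-y_\star)(x-y_\star)^T\nu'(dx)$. The Hessian of $z$ at $y_\star$ equals $z(y_\star)(B\Sigma B-B)$, and it is negative semidefinite. Therefore

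$$
\Sigma\preceq B^{-1}\preceq\frac\tau{N_q}I. \tag{A2}
$$

Let $D=\sum_j(\phi_j-y_\star)(\phi_j-y_\star)^T$. Then $W\preceq D$, so $\operatorname{Tr}(AW)\le\operatorname{Tr}(BD)$ and $\operatorname{Tr}W^2\le\operatorname{Tr}D^2$. It follows that

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{-\operatorname{Tr}(AW)/2}\big]\ge2^{-M_q}\,z(y_\star)^{M_q}\,(\nu')^{\otimes M_q}(\mathcal G). \tag{A3}
$$

*The probability of $\mathcal G$.* By (A2), the event $\|x-y_\star\|^2\le2\tau$ has $\nu'$-probability at least $1/2$. Condition every column on it. The vectors $\phi_j-y_\star$ remain independent, and their second moment matrix is at most $2\tau I/N_q$. The conditional mean of $\operatorname{Tr}D^2=\sum_{j,l}\langle\phi_j-y_\star,\phi_l-y_\star\rangle^2$ is thus at most

$$
4M_q\tau^2+4M_q^2\tau^2/N_q\le8M_q\tau^2.
$$

Markov's inequality gives $(\nu')^{\otimes M_q}(\mathcal G)\ge2^{-M_q-1}$.

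Insert this bound and (A1) in (A3). Since $\mathbb Ee^{-\tau\operatorname{Tr}(AGG^T)/2}=\det(I+\tau A/N_q)^{-M_q/2}$, we obtain (3). □

## Appendix C. Proof of Result 1

The functions $\tilde\mu_N/N$ are concave on $[0,1]$ and vanish at both endpoints. Their limit is continuous, so the almost sure convergence is uniform. Moreover,

$$
\mathbb ES=\rho^2\Big[R\prod_q(1+2/N_q)+R(R-1)/N\Big]=O(N).
$$

By (7), for each $\delta>0$, we have $P_e(\Phi)\ge e^{-N(\max\tilde\mu+\delta)}$ with probability tending to one. This gives the lower bound on $\bar P_e$.

For the upper bound, fix $s$ and project each column of each factor onto the ball of radius 2. Let $\Phi'$ be the resulting Khatri–Rao product and $F$ its $s$-divergence. Since $\Phi'\Phi'^T\preceq\Phi\Phi^T$, we have $0\le F\le\tilde\mu_N(s)$. By a union bound, $\Phi'=\Phi$ with probability tending to one. Thus $\liminf\mathbb EF/N\ge\tilde\mu(s)$.

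The map $\sigma\mapsto f_s(\rho\sigma^2)$ is $\sqrt\rho$-Lipschitz. By Mirsky's inequality for singular values, $F$ is $\sqrt{\rho N}$-Lipschitz in $\Phi'$ for the Frobenius norm. In turn, $\Phi'$ is a $Cn^{-1/2}$-Lipschitz function of the underlying standard Gaussian variables.

An $L$-Lipschitz function of such variables satisfies $\log\mathbb Ee^{-F}\le-\mathbb EF+L^2/2$ [15, Theorem 5.5]. Hence

$$
\log\bar P_e\le-\mathbb EF+CN/n\le-N\tilde\mu(s)+o(N).
$$

Optimizing over $s$ completes the proof. □

## Appendix D. Proof of Result 2

**Step 1: the Laplace transform of $S$.** Put $\mathcal L(\theta)=\mathbb Ee^{-\theta S}$. We show that, for fixed $\theta>0$,

$$
-\log\mathcal L(\theta)=\frac d4\Big[\log\frac{4\theta\rho^2M}d+K_n+o(1)\Big]. \tag{A4}
$$

Let $t_q=M_q^{-1}\sum_i\lambda_i^{(q)}$, which has the law of $\chi^2_{d_q}/d_q$. It is independent of $u_q$, because $u_q$ depends only on the direction of the Gaussian matrix $\Phi^{(q)}$. We have $1\le u_q\le M_q$ and

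$$
\mathbb Eu_q=\frac{1+(M_q+1)/N_q}{1+2/d_q}\le2.
$$

Jensen's inequality gives $-\log2\le\frac4d\log\mathbb Eu_q^{-d/4}\le0$. Thus $K_n$ is bounded.

Write $\theta S=yt^2$, with $t=\prod_qt_q$ and $y=\theta\rho^2M\prod_qu_q$. Set

$$
B_q=\frac d2+\frac{d_q-d}2\log\Big(1-\frac d{d_q}\Big).
$$

Equation (A4) follows by averaging over the $u_q$, once we prove that

$$
\log\mathbb Ee^{-yt^2}=\frac d4\log\frac d{4ey}+\sum_qB_q+o(n^2) \tag{A5}
$$

uniformly for deterministic $y\in[\theta\rho^2M,\theta\rho^2M^2]$.

For the upper bound, take $k=(d-1)/4$ and use $e^{-z}\le(k/(ez))^k$. Since $2k<d_q/2$, the moment $\mathbb Et_q^{-2k}$ is finite. The formula for chi-square moments and Stirling's formula give $\log\mathbb Et_q^{-2k}=B_q+O(\log n)$. This proves the upper bound in (A5).

For the lower bound, choose $q_0$ with $d_{q_0}=d$. For $q\ne q_0$, let $\tau_q=\max\{1-d/d_q,1/\log n\}$. Define $\tau_{q_0}$ by $\prod_q\tau_q=\sqrt{d/(4y)}$. Since $Q\ge3$, we have $\tau_{q_0}\to0$ uniformly. Bounding the exponential in the chi-square density by its value at the endpoint gives

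$$
\log\Pr(t_q\le\tau_q)\ge\frac{d_q}2(\log\tau_q+1-\tau_q)-O(\log n).
$$

If $t_q\le\tau_q$ for every $q$, then $yt^2\le d/4$. Hence

$$
\log\mathbb Ee^{-yt^2}\ge\frac d4\log\frac d{4ey}+\sum_q\Big[\frac{d_q-d}2\log\tau_q+\frac{d_q}2(1-\tau_q)\Big]-O(\log n).
$$

A bracket equals $B_q$ when $\tau_q=1-d/d_q$. In the other cases, both the bracket and $B_q$ equal $d/2+o(n^2)$. This proves (A5).

**Step 2: lower bounds.** Put $\theta_s=s(1-s)/4$. By (4), $\mathbb Ee^{-\tilde\mu_N(s)}\ge\mathcal L(\theta_s)$. For $\delta>0$, we have $\sqrt{S/2}\le\delta S/16+2/\delta$. So (4) and (7) give

$$
\bar P_e\ge\tfrac12e^{-2/\delta}\,\mathcal L\big((1+\delta)/16\big).
$$

In view of (A4) and the BUB, it remains to prove that, for each $\delta\in(0,1)$,

$$
\mathbb Ee^{-\tilde\mu_N(s)}\le e^{o(n^2)}\,\mathcal L\big((1-\delta)\theta_s\big). \tag{A6}
$$

Letting $\delta\downarrow0$ will then give (8) and (9).

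**Step 3: capping the largest eigenvalues.** Let $j=\lceil n/\log^2n\rceil$. Replace every $\lambda^{(q)}_i$ by $\min\{\lambda^{(q)}_i,\lambda^{(q)}_j\}$. Denote the resulting products by $x'_{\mathbf i}$, and put $S'=\sum_{\mathbf i}(x'_{\mathbf i})^2$.

The largest product occurs at least $j^Q$ times, so $x'_{\mathbf i}\le(S'/j^Q)^{1/2}$. With $\eta=\min\{1,(n^{5/2}/S')^{1/2}\}$, we get $\eta x'_{\mathbf i}\le(n^{5/2}/j^Q)^{1/2}\to0$. Monotonicity and (4) give

$$
\tilde\mu_N(s)\ge\sum_{\mathbf i}f_s(\eta x'_{\mathbf i})\ge(1-\delta/2)\,\theta_s\min\{S',n^{5/2}\}. \tag{A7}
$$

Let $\mathcal E$ be the event that $n^{-Q}\le\lambda_j^{(q)}\le n^Q$ for all $q$. Lemma 1 and the chi-square upper tail give

$$
\Pr(\mathcal E^c)\le\exp\big(-(Q/2-o(1))\,d\log n\big).
$$

By (A4), both this probability and $e^{-n^{5/2}/C}$ are negligible compared with $\mathcal L((1-\delta)\theta_s)$.

**Step 4: removing the cap.** Condition on all $\lambda_i^{(q)}$ with $i\ge j$. They determine $S'$ and $\mathcal E$. We claim that, on $\mathcal E$, the event

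$$
\mathcal F=\big\{\lambda_1^{(q)}\le\lambda_j^{(q)}+n^{-Q-1}\ \ \forall q\big\}
$$

has conditional probability at least $e^{-Cjn\log n}=e^{-o(n^2)}$.

Consider one factor and write $\lambda_i=\lambda_j+y_i$ for $i<j$. By (2), the conditional density of $y_1>\dots>y_{j-1}>0$ is proportional to

$$
\prod_{i<j}\Big[\lambda_i^{(N_q-M_q-1)/2}e^{-N_qy_i/2}\prod_{l>i}(\lambda_i-\lambda_l)\Big].
$$

Each bracket is at most $(n^Q+y_i)^{N_q}e^{-N_qy_i/2}$. The total integral is therefore at most $e^{Cjn\log n}$.

Now put $h=n^{-Q-1}/(2j)$ and restrict to the box $(2(j-i)-1)h\le y_i\le2(j-i)h$. On this box, $y_1\le n^{-Q-1}$ and each bracket is at least $(h/e)^{N_q}$. The box has volume $h^{j-1}$, so its integral is at least $e^{-Cjn\log n}$. The claim follows by independence of the factors.

On $\mathcal E\cap\mathcal F$ we have $S\le(1+1/n)^{2Q}S'$. Therefore

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-(1-\delta/2)\theta_sS'}\big]
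\le e^{o(n^2)}\,\mathbb E\big[\mathbf 1_{\mathcal E\cap\mathcal F}\,e^{-(1-\delta/2)\theta_sS'}\big]
\le e^{o(n^2)}\,\mathcal L\big((1-\delta)\theta_s\big).
$$

Together with Step 3, this proves (A6). □

## Appendix E. Proof of Result 3: The Lower Bound

Fix an admissible profile $a$ and put $\tau_q=n^{-a_q(0)}$. Given a column ensemble, let $W_q$ and $\mathcal G_q$ be the matrix and the event of Lemma 2 for the $q$-th factor, with $\tau=\tau_q$.

**Step 1: reduction to pairs of modes.** The matrix $\Phi^{(q)}\Phi^{(q)T}-W_q$ is positive semidefinite of rank at most one. By interlacing, $\lambda_{i+1}^{(q)}$ is at most the $i$-th largest eigenvalue of $W_q$. Hence, on $\mathcal G_q$,

$$
\lambda_1^{(q)}\le2M_q,\qquad\sum_{i\ge2}(\lambda_i^{(q)})^2\le16M_q\tau_q^2.
$$

Assume that all the $\mathcal G_q$ hold. Split $2\tilde\mu_N(1/2)=\sum_{\mathbf i}2f_{1/2}(x_{\mathbf i})$ according to the set $T(\mathbf i)=\{q:i_q\ge2\}$.

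- There are $O(n)$ indices with $|T|\le1$. By (5), they contribute $O(n\log n)$.
- By (4) and (10), a set $T$ with $|T|\ge3$ contributes at most
$$
Cn^{2(Q-|T|)}\prod_{q\in T}(n\tau_q^2)\le Cn^{2Q-3-(2Q-5)}=Cn^2.
$$
- By (5) and interlacing, the set $T=\{p,q\}$ contributes at most $\frac12\log\det(I+\omega W_p\otimes W_q)$, where $\omega=Cn^{Q-2}$.

Define $F(W_1,\dots,W_Q)=\prod_{p<q}\det(I+\omega W_p\otimes W_q)^{-1/2}$. Inequality (6) yields

$$
\bar P_e\ge e^{-Cn^2}\,\mathbb E\Big[F(W_1,\dots,W_Q)\prod_q\mathbf 1_{\mathcal G_q}\Big]. \tag{A8}
$$

**Step 2: replacement by Gaussian factors.** Fix all arguments of $F$ except the $q$-th. Diagonalizing the fixed arguments shows that $F$ is a positive multiple of

$$
\prod_l\det(I+b_lW_q)^{-1/2}=\mathbb E_g\,e^{-\operatorname{Tr}(AW_q)/2},
\qquad A=\sum_lb_lg_lg_l^T.
$$

Here $b_l\ge0$, and the $g_l$ are independent standard Gaussian vectors.

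Apply (3) for each value of $A$ and integrate. Since the factors are independent, we can do this for $q=1,\dots,Q$ in turn. Then (A8) becomes

$$
\bar P_e\ge e^{-Cn^2}\Big(\prod_q\tau_q^{d_q/2}\Big)\,\mathbb E\,F\big(\tau_1G_1G_1^T,\dots,\tau_QG_QG_Q^T\big), \tag{A9}
$$

where the $G_q$ are independent $N_q\times M_q$ Gaussian factors. The right side does not depend on the ensemble.

**Step 3: imposing the profile.** Let $a_{q,i}=a_q(i\beta_q/M_q)$. Apply Lemma 1 with $\varepsilon_i=n^{-a_{q,i}}/\tau_q$, and recall that $\sum_iw_{q,i}=d_q/2$. With probability at least

$$
\tfrac12\,\tau_q^{-d_q/2}\,n^{-\sum_iw_{q,i}a_{q,i}},
$$

the $i$-th eigenvalue of $\tau_qG_qG_q^T$ is at most $9n^{-a_{q,i}}$ for every $i\le M_q$. When this holds for all $q$,

$$
-\log F\le\frac{\log n}2\sum_{p<q}\sum_{i,l}(Q-2-a_{p,i}-a_{q,l})_++Cn^2.
$$

Substitute these two bounds in (A9). The powers of $\tau_q$ cancel. The remaining sums are Riemann sums of bounded Riemann integrable functions, so

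$$
-\log\bar P_e\le\big(I(a)+J(a)+o(1)\big)\,n^2\log n
$$

uniformly over column ensembles. Taking the infimum over $a$ proves (12). □

## Appendix F. Proof of Result 3: The Pilot Ensemble

Let $\ell_1^{(q)}\ge\dots\ge\ell_{M_q}^{(q)}$ be the eigenvalues of $G_q^TG_q$, with $G_q$ as in Definition 1. Since $\Phi^{(q)T}\Phi^{(q)}=\frac12(\mathbf 1\mathbf 1^T+G_q^TG_q)$, we have

$$
\lambda_1^{(q)}\ge M_q/2,\qquad\lambda_i^{(q)}\ge\ell_i^{(q)}/2. \tag{A10}
$$

Fix $s\in(0,1)$ and an integer $m\ge4$. Below, $C$ is independent of $m$ and $s$, while $\kappa>0$ may depend on them.

**Step 1: discretization.** Put $i_{q,l}=\lfloor lM_q/m\rfloor$. For $1\le l\le m$, let $b_{q,l}$ be the largest $b\in\{0,\frac1m,\frac2m,\dots,Q\}$ such that $\min\{\ell^{(q)}_{i_{q,l}},1\}\le n^{-b}$. Set $b_{q,0}=0$. For $i_{q,l-1}<i\le i_{q,l}$, we have

$$
\min\{\ell_i^{(q)},1\}\le n^{-b_{q,l-1}}, \tag{A11}
$$

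$$
\ell_i^{(q)}\ge n^{-b_{q,l}-1/m}\quad\text{if }b_{q,l}<Q. \tag{A12}
$$

Define a random profile by $a_q=b_{q,l}$ on $((l-1)\beta_q/m,\,l\beta_q/m]$ and $a_q(0)=b_{q,1}$. The number of its possible values does not depend on $n$.

Let $\mathcal E_a$ be the event that this profile equals a given $a$. Shifting a nondecreasing function with values in $[0,Q]$ by one block changes it by at most $C/m$ in $L^1$. So (A11) and Lemma 1, with $N_q-1$ in place of $N_q$, give

$$
\Pr(\mathcal E_a)\le\exp\big(-(I(a)-C/m-o(1))\,n^2\log n\big). \tag{A13}
$$

**Step 2: profiles far from admissible.** Suppose that $a_p(0)+a_q(0)+a_r(0)\le Q-\frac52-\frac4m$ for some distinct $p,q,r$. Take $i_p,i_q,i_r$ in the first blocks of their modes, and all other indices equal to 1.

There are at least $\kappa n^3$ such multi-indices. By (A10) and (A12), each has $x_{\mathbf i}\ge\kappa n^{-1/2+1/m}$. Monotonicity and (4) give $\tilde\mu_N(s)\ge\kappa n^{2+2/m}$ on $\mathcal E_a$. These profiles are negligible on the scale $n^2\log n$.

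**Step 3: the other profiles.** For every remaining $a$, the profile $a+2/m$ is admissible. Hence $I(a)+J(a)\ge\Gamma-C/m$.

In the sum defining $\tilde\mu_N(s)$, keep only the multi-indices with $|T(\mathbf i)|=2$. Suppose that $T(\mathbf i)=\{p,q\}$, with $i_p$ in block $l$ and $i_q$ in block $l'$. Then (5), (A10) and (A12) give

$$
f_s(x_{\mathbf i})\ge\frac s2\Big(Q-2-b_{p,l}-b_{q,l'}-\frac2m\Big)_+\log n-O(1).
$$

This remains true if one of the exponents equals $Q$, since the positive part is then zero. Summing over these $O(n^2)$ multi-indices, we obtain on $\mathcal E_a$

$$
\tilde\mu_N(s)\ge\big(sJ(a)-C/m-o(1)\big)\,n^2\log n.
$$

Combine this with (A13) and the CUB, and sum over the finitely many profiles. Since $I+sJ\ge s(I+J)$,

$$
\liminf_{n\to\infty}\frac{-\log\bar P_e}{n^2\log n}\ge s\Gamma-\frac Cm.
$$

Let $m\to\infty$ and $s\uparrow1$. Together with (12), this completes the proof. □

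## References

1. Pham, G.-T.; Boyer, R.; Nielsen, F. Computational Information Geometry for Binary Classification of High-Dimensional Random Tensors. *Entropy* **2018**, *20*, 203.
2. Boyer, R.; Nielsen, F. On the Error Exponent of a Random Tensor with Orthonormal Factor Matrices. In *Geometric Science of Information*; Springer, 2017; hal-01562329.
3. Bianchi, P.; Jakubowicz, J.; Roueff, F. Neyman-Pearson Detection of a Gaussian Source using Dumb Wireless Sensors. *arXiv* **2010**, arXiv:1001.4703.
4. Lytova, A. Central Limit Theorem for Linear Eigenvalue Statistics for a Tensor Product Version of Sample Covariance Matrices. *J. Theor. Probab.* **2018**, *31*, 1024–1057.
5. Barg, A.; Forney, G.D. Random codes: Minimum distances and error exponents. *IEEE Trans. Inf. Theory* **2002**, *48*, 2568–2573.
6. Merhav, N. Soft Covering via Hypothesis Testing: Typical-Code Exponents and Mismatched Detection. *arXiv* **2026**, arXiv:2606.08124.
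7. Zheng, L.; Tse, D.N.C. Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels. *IEEE Trans. Inf. Theory* **2003**, *49*, 1073–1096.
8. Kazakopoulos, P.; Mertikopoulos, P.; Moustakas, A.L.; Caire, G. Living at the edge: A large deviations approach to the outage MIMO capacity. *IEEE Trans. Inf. Theory* **2011**, *57*, 1984–2007.
9. Karadimitrakis, A.; Moustakas, A.L.; Couillet, R. Gallager bound for MIMO channels: Large-N asymptotics. *IEEE Trans. Wirel. Commun.* **2018**, *17*, 1323–1330.
10. Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* **2020**, *176*, 737–755.
11. Muirhead, R.J. *Aspects of Multivariate Statistical Theory*; Wiley: New York, NY, USA, 1982.
12. Kailath, T. The Divergence and Bhattacharyya Distance Measures in Signal Selection. *IEEE Trans. Commun. Technol.* **1967**, *15*, 52–60.
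13. Shannon, C.E.; Gallager, R.G.; Berlekamp, E.R. Lower bounds to error probability for coding on discrete memoryless channels. I. *Inf. Control* **1967**, *10*, 65–103.
14. Davidson, K.R.; Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*; North-Holland: Amsterdam, The Netherlands, 2001; Volume 1, pp. 317–366.
15. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
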